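# A Square-Root Law for the Worst-Case Forgetting of Hidden Markov Filter Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract—** Recursive estimation of a Hidden Markov Model uses the derivatives of the predictive filter with respect to the parameter. We ask how much more slowly these forget the initial distribution than the filter does, in the worst case over observation sequences. The state space is finite, and the transition matrix and the read-out probabilities are positive and smooth. The usual argument loses a factor $n^k$ for the $k$-th derivative at time $n$. If the parameter enters only the read-outs, with bounded logarithmic derivatives, we reduce the loss against Birkhoff's rate to $n^{k/2}$. The bound is independent of the number of states and is attained up to a constant depending on $k$. For a general scalar parameter and a transition matrix of rank at least two, we also take the worst case over all such read-outs. The loss against the exact rate is then of order $n^{k/2}$ if that rate is stationary in the parameter, and of order $n^k$ otherwise.

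## I. INTRODUCTION

On-line maximum-likelihood algorithms for Hidden Markov Models (HMMs) update the predictive filter $p_n$ together with its derivative $W_n$. In [9] the pair $(p_n,W_n)$ is analyzed as a non-linear system that is exponentially stable uniformly in its input sequence. Lemma 7.7 there observes that $W_n$ forgets its own initial value at the rate of the filter. However, $W_n$ also depends on the initial value of the *filter*, and this dependence decays more slowly. We determine by how much.

Birkhoff's contraction theorem [4] gives exponential forgetting of the filter, see [2], [5]. Forgetting of its derivatives was studied in [1], [12] and [6], and for derivatives of all orders by Tadić and Doucet [15]. Differentiating the recursion $k$ times produces on the order of $n^k$ geometrically small terms. Estimating them separately costs a factor $n^k$, or a slightly slower exponential rate. To our knowledge the true size of this factor has not been determined.

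We consider positive finite-state models with bounded logarithmic derivatives of the read-outs. For read-out parameters, the worst-case factor turns out to be $n^{k/2}$. For general parameters, with the worst case taken over the read-outs too, $n^k$ occurs exactly when the forgetting rate changes to first order.

The proofs use complex values of the parameter, as in [10], [11], [14]. The complex cone that we use is due to Rugh [13]; see also Dubois [7]. We need contraction estimates that lose nothing in the exponential rate, and these are given in Section IV. They show that an imaginary perturbation of size $\varepsilon$ costs only a factor $1+O(\varepsilon^2)$ per step. The main results are in Section V, and their proofs are in the Appendix.

## II. HIDDEN MARKOV MODELS

Let the hidden chain have $N\ge2$ states and transition matrix $Q>0$. Let $b^x(y)>0$ be the probability, or density, of the read-out $y$ in state $x$, and put $B(y)=\operatorname{diag}(b^x(y))$. For an arbitrary sequence $(y_t)$, the predictive filter solves the Baum equation

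$$p_{t+1}=\Pi\big(Q^TB(y_t)p_t\big),\qquad p_0=q, \tag{1}$$

where $\Pi(a)=a/\sum_xa_x$. We write $p_n(q)$ for the solution. Initial distributions are strictly positive.

Products, quotients, exponentials and logarithms of vectors are taken entrywise. For $g\in\mathbb C^N$ let $\operatorname{osc}g=\max_{x,x'}|g_x-g_{x'}|$. Hilbert's projective metric is

$$d(q,q')=\operatorname{osc}\log(q'/q).$$

After one step all entries of the filter are at least $\min Q_{xj}$. On that set $d$ is equivalent to the total variation distance.

For two-element sets of states $e=\{x,x'\}$ and $e'=\{j,j'\}$ put

$$\kappa(e,e')=\frac{\big|\sqrt{Q_{xj}Q_{x'j'}}-\sqrt{Q_{xj'}Q_{x'j}}\big|}{\sqrt{Q_{xj}Q_{x'j'}}+\sqrt{Q_{xj'}Q_{x'j}}}. \tag{2}$$

Birkhoff's coefficient is $\tau=\max\kappa(e,e')<1$. His theorem gives $d(p_n(q),p_n(q'))\le\tau^nd(q,q')$.

## III. THE DERIVATIVE PROCESS

Let $Q$ and $b$ be $C^k$ functions of a real parameter $\theta$ near $0$. A vector parameter can be restricted to lines. For $q$ not depending on $\theta$, define

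$$W_n^{(k)}(q)=\partial_\theta^k\,p_n(q)\big|_{\theta=0},\qquad 
\Delta_{n,k}=\sup_{q\ne q'}\frac{\|W_n^{(k)}(q)-W_n^{(k)}(q')\|_1}{d(q,q')}.$$

Thus $\Delta_{n,0}$ measures the memory of the filter along the given read-out sequence, and $\Delta_{n,k}$ measures that of its $k$-th derivative. We also put

$$\varphi_n^{(k)}(q)=\partial_\theta^k\log\big(b(y_n)^Tp_n(q)\big)\big|_{\theta=0}.$$

For $k=1$ this is the score that drives the on-line algorithm.

For $k\ge1$ we measure the sensitivity of a read-out by

$$L(y)=\max_{1\le m\le k}\big(\operatorname{osc}\,\partial_\theta^m\log b(y,0)\big)^{1/m},$$

where the oscillation is over the states. For $k=0$ let $L=0$.

Any array of $C^k$ functions $\ell_t(x,\theta)$, $t<n$, occurs as $\log b^x(y_t,\theta)$ up to an additive constant. Indeed, take $n$ distinct read-outs with probabilities $ce^{\ell_t}$, where $c$ is small, and one more read-out carrying the remaining mass.

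Exponential stability alone does not allow the factor $n^k$ to be improved, even when its constants are uniform in $\theta$.

*Example 3.1:* Let $N=3$, let $b^x(y)$ be independent of $x$, and for $0<r<1/2$ let

$$Q_{xj}(\theta)=\tfrac13\big(1+2r\cos(\theta+2\pi(j-x)/3)\big).$$

On vectors with zero sum, $Q^T$ is $r$ times a rotation through $\theta$. The filter therefore forgets like $r^n$ for every $\theta$, while its $k$-th derivative forgets like $n^kr^n$.

We shall see that this effect cannot occur at a rate that is valid for all read-outs.

## IV. POSITIVE MATRICES ACTING ON COMPLEX VECTORS

For $\mu\in\mathbb C^N$ with non-zero entries, let $\omega(\mu)$ be the smallest angle of a sector containing all its entries. If $\omega(\mu)<\pi/2$, put

$$\langle g\rangle_\mu=\frac{\sum_x\mu_xg_x}{\sum_x\mu_x},\qquad
\|g\|_\mu=\max_{x,x'}\frac{|g_x-g_{x'}|}{\cos(\arg\mu_x-\arg\mu_{x'})}.$$

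Then $\operatorname{osc}g\le\|g\|_\mu$, with equality for positive $\mu$. Also $\|\Pi(\mu)\|_1\le\sqrt2$. Let $\Lambda(\omega)=\int_0^\omega d\alpha/\cos\alpha$.

The first proposition extends the infinitesimal form of Birkhoff's theorem to complex vectors, with the same coefficient.

*Proposition 4.1:* Let $Q>0$, not necessarily stochastic, and let $\omega(\mu)<\pi/2$. For $g\in\mathbb C^N$ put $a=Q^T\mu$ and $\tilde g_j=\langle g\rangle_{\mu Q_{\cdot j}}$. Then

$$\|\tilde g\|_a\le\tau\|g\|_\mu,\qquad \Lambda(\omega(a))\le\tau\Lambda(\omega(\mu)).$$

The second proposition keeps track of individual pairs of states. It is needed because $\tau$ need not be the exact rate for a given matrix.

*Proposition 4.2:* Let $P,f$ be positive vectors, $G\ge1$ and $0\le\varepsilon\le1/(8G)$. Let $g\in\mathbb C^N$ satisfy $\operatorname{osc}g\le G$ and

$$\frac{|\sqrt{f_x}-\sqrt{f_{x'}}|}{\sqrt{f_x}+\sqrt{f_{x'}}}\,|g_x-g_{x'}|\le1\quad\text{for all }x,x'. \tag{3}$$

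Let the entries of $\xi,\xi'\in\mathbb C^N$ have imaginary parts in $[-\varepsilon,\varepsilon]$ and real parts in $[-\varepsilon^2,\varepsilon^2]$. Then, with an absolute constant $C$,

$$\big|\langle g\rangle_{Pfe^{\xi}}-\langle g\rangle_{Pe^{\xi'}}\big|\le1+CG^2\varepsilon^2 .$$

## V. FORGETTING OF THE DERIVATIVE PROCESS

### A. Parameters of the read-outs

Put

$$S_n^2=\sum_{s,t=0}^{n-1}\tau^{|s-t|}L(y_s)L(y_t).$$

*Theorem 5.1:* Let $Q>0$ be independent of $\theta$, and let $b>0$ be $C^k$, $k\ge1$. Then for every read-out sequence, every $n\ge1$ and all $q,q'$,

$$\Delta_{n,k}\le6\,k!\,(4S_n)^k\,\tau^n,$$

$$|\varphi_n^{(k)}(q)-\varphi_n^{(k)}(q')|\le6\,k!\,(4S_{n+1})^k\,\tau^n\,d(q,q').$$

The theorem needs no bound on the likelihood ratios or on $L$. If $L\le1$, then

$$S_n\le\min\Big(n,\sqrt{2n/(1-\tau)}\Big).$$

The bound on $\Delta_{n,k}$ is sharp simultaneously in $n$, in $\tau$ and in the sensitivities.

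*Theorem 5.2:* For each $k\ge1$ there is $c_k>0$ with the following property. Given $n\ge1$, $0<\tau<1$ and $L_0,\dots,L_{n-1}\ge0$, there are a two-state model as in Theorem 5.1, with coefficient $\tau$, and a read-out sequence with $L(y_t)=L_t$, such that

$$\Delta_{n,k}\ge c_kS_n^k\tau^n.$$

*Example 5.1:* Let $X_n=\pm1$ change sign with probability $(1-\tau)/2$, and let $Y_n=X_n+\theta+\epsilon_n$ with standard Gaussian white noise. Up to terms not involving $x$, we have $\log b^x(y,\theta)=x(y-\theta)$. Constant read-out sequences therefore realize the construction in the proof of Theorem 5.2, with $L_t=2$. For this single model, the supremum of $\Delta_{n,k}$ over read-out sequences is of exact order $n^{k/2}\tau^n$. In particular, the filter is uniformly exponentially stable with rate $\tau$, and the pair $(p_n,W_n)$ is not stable with that rate.

### B. General parameters

Now let $Q$ depend on $\theta$ as well. Let $M_{n,k}$ be the supremum of $\Delta_{n,k}$ over all positive $C^k$ read-out models and all sequences with $L(y_t)\le1$. The quantity $M_{n,0}$ depends only on the matrix $Q(0)$. Write $M_{n,0}(\theta)$ for the same quantity computed for $Q(\theta)$. The exact rate that is valid for all read-outs is

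$$\rho(\theta)=\lim_{n\to\infty}M_{n,0}(\theta)^{1/n}.$$

Below, $\asymp$ means that the ratio stays between two positive constants for all large $n$. The constants may depend on $k$ and $Q(\cdot)$.

*Theorem 5.3:* Let $Q(\theta)>0$ be $C^k$, $k\ge1$, and let $Q(0)$ have rank at least two. Then $\rho(\theta)$ exists and is positive near $0$, and $M_{n,0}\asymp\rho(0)^n$. Moreover,

$$M_{n,k}\asymp\begin{cases}n^{k/2}\,M_{n,0}&\text{if }\rho'(0)\text{ exists and equals }0,\\[2pt] n^{k}\,M_{n,0}&\text{otherwise.}\end{cases}$$

Thus, for read-out parameters, the exponent is $k/2$ for *every* positive transition matrix of rank at least two. If $Q$ is fixed and has rank one, the filter has no memory at all.

*Corollary 5.1:* Under the assumptions of Theorem 5.3, suppose that $\rho(\theta)\le\varrho$ for all $\theta$ near $0$. Then $M_{n,k}=O(n^{k/2}\varrho^n)$.

## VI. APPENDIX

### Proof of Proposition 4.1

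The entries of $a$ are non-zero and lie in the sector spanned by those of $\mu$. Fix $j\ne j'$ and put

$$\nu_x=\mu_xQ_{xj'},\qquad f_x=Q_{xj}/Q_{xj'},\qquad c_{xx'}=\operatorname{Re}(\nu_x\bar\nu_{x'})>0.$$

Expanding the sums gives

$$2a_ja_{j'}(\tilde g_j-\tilde g_{j'})=\sum_{x,x'}\nu_x\nu_{x'}(f_x-f_{x'})(g_x-g_{x'}),$$

$$2\operatorname{Re}(a_j\bar a_{j'})=\sum_{x,x'}(f_x+f_{x'})c_{xx'}.$$

Since $|\nu_x\nu_{x'}|\,|g_x-g_{x'}|\le c_{xx'}\|g\|_\mu$, the first assertion follows once we show

$$\sum_{x,x'}|f_x-f_{x'}|\,c_{xx'}\le\tau\sum_{x,x'}(f_x+f_{x'})\,c_{xx'}. \tag{4}$$

This is trivial if $f$ is constant. Otherwise let $\alpha=\sqrt{\min f}$, $\beta=\sqrt{\max f}$ and $\tau_0=(\beta-\alpha)/(\beta+\alpha)\le\tau$. For $s,t\in[\alpha^2,\beta^2]$,

$$\tau_0(s+t)-|s-t|=\frac{2}{\beta^2-\alpha^2}\Big[(s-\alpha\beta)(t-\alpha\beta)+(s\wedge t-\alpha^2)(\beta^2-s\vee t)\Big].$$

Indeed, for $s\le t$ both sides equal $2(\beta s-\alpha t)/(\alpha+\beta)$. The first term in the bracket is a positive semidefinite kernel of rank one. The second is a positive multiple of the covariance of a Brownian bridge. Hence the matrix $\tau_0(f_x+f_{x'})-|f_x-f_{x'}|$ is positive semidefinite. Evaluating its Hermitian form at $\nu$ gives (4) with $\tau_0$, and hence with $\tau$.

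For the second assertion write $\mu=|\mu|e^{iv}$ with $\operatorname{osc}v=\omega=\omega(\mu)$. Let $\mu(u)=|\mu|e^{iuv}$ for $0\le u\le1$, and let $\phi(u)$ be the signed angle between entries $j$ and $j'$ of $Q^T\mu(u)$. The first assertion, applied with $g=iv$, gives

$$\frac{|\phi'(u)|}{\cos\phi(u)}\le\frac{\tau\omega}{\cos(u\omega)}.$$

Since $\phi(0)=0$, integration completes the proof. ∎

### Proof of Proposition 4.2

Rescale $P$ and $f$ so that $\sum P_x=\sum P_xf_x=1$. Expanding the exponentials, we obtain

$$\Pi(Pfe^\xi)-\Pi(Pe^{\xi'})=\zeta+O(\varepsilon^2)\ \text{ in }\ell^1,\qquad \zeta_x=P_x(f_x-1)+i\eta_x .$$

Here $\eta$ is real, $\sum\eta_x=0$ and $|\eta_x|\le2\varepsilon P_x(1+f_x)$. The remainder has zero sum, so it contributes $O(G\varepsilon^2)$. It remains to bound $|\sum\zeta_xg_x|$.

Let $I=\{x:f_x>1\}$ and $A=\sum_{x\in I}P_x(f_x-1)$. If $A\le1/(2G)$, then

$$\Big|\sum\zeta_xg_x\Big|\le AG+4\varepsilon G\le1.$$

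Assume therefore that $A>1/(2G)$. In the double sums below, $x\in I$ and $x'\notin I$. Since $\zeta$ has zero sum,

$$\Big(\sum_{x\in I}\zeta_x\Big)\sum_j\zeta_jg_j=-\sum_{x,x'}\zeta_x\zeta_{x'}(g_x-g_{x'}),\qquad \sum_{x,x'}P_xP_{x'}(f_x-f_{x'})=A. \tag{5}$$

Fix such $x,x'$, and put $u=f_x-1$, $v=1-f_{x'}$ and $H=(\sqrt{f_x}-\sqrt{f_{x'}})^2$. Then

$$H-uv=(\sqrt{f_xf_{x'}}-1)^2\ge0.$$

Both $\sqrt{f_x}-1$ and $\sqrt{f_x}(1-\sqrt{f_{x'}})$ are at most $\sqrt H$. Hence both $u$ and $f_xv$ are at most $2\sqrt{Hf_x}$, and

$$\frac{|\zeta_x\zeta_{x'}|^2}{P_x^2P_{x'}^2}\le(u^2+16\varepsilon^2f_x^2)(v^2+16\varepsilon^2)\le(H+64\varepsilon^2f_x)^2 .$$

By (3), $H|g_x-g_{x'}|\le f_x-f_{x'}$. Since $|\sum_{x\in I}\zeta_x|\ge A$, (5) now yields

$$\Big|\sum\zeta_jg_j\Big|\le\frac{A+64\varepsilon^2G}{A}\le1+128G^2\varepsilon^2.\qquad∎$$

### The complex filter

In the proofs of the upper bounds we replace $\ell_t(x,\theta)=\log b^x(y_t,\theta)$ and $\log Q_{xj}(\theta)$ by their Taylor polynomials of degree $k$ at $0$. This does not change the derivatives to be estimated. The matrix may cease to be stochastic, which is harmless because (1) is normalized.

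Fix $q,q'$ and put $g_0=\log(q'/q)$. For $z\in\mathbb C$ and $u\in[0,1]$ let

$$a_0=qe^{ug_0},\qquad \mu_t=a_te^{\ell_t(\cdot,z)},\qquad a_{t+1}=Q(z)^T\mu_t .$$

As long as no entry vanishes, $g_t=\partial_ua_t/a_t$ satisfies

$$g_{t+1,j}=\langle g_t\rangle_{\mu_tQ_{\cdot j}(z)}. \tag{6}$$

*Lemma 6.1:* Suppose that for all $q,q'$, $|z|\le r$ and $u\in[0,1]$ we have $\omega(a_n)<\pi/2$ and $\operatorname{osc}g_n\le A\operatorname{osc}g_0$. Then $\Delta_{n,k}\le2A\,k!\,r^{-k}$.

*Proof:* The vector $p=\Pi(a_n)$ is holomorphic in $z$, and

$$\partial_up_j=p_j\sum_xp_x(g_{n,j}-g_{n,x}).$$

Hence $\|\partial_up\|_1\le2A\,d(q,q')$. Integrate over $u$ and apply Cauchy's estimate in $z$. ∎

*Lemma 6.2:* Let $Q>0$ and $a_0>0$. Let $\mu_t$ be the product of $a_t$ and a vector whose angle $\omega$ is at most $\varepsilon_t$, and let $a_{t+1}=Q^T\mu_t$. Put $\gamma_t=\sum_{s\le t}\tau^{t-s}\varepsilon_s$. As long as $\gamma_t\le1/2$,

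$$\omega(\mu_t)\le\omega(a_t)+\varepsilon_t\le2\gamma_t .$$

*Proof:* We show by induction that also $\Lambda(\omega(\mu_t))\le2\gamma_t$. With $\gamma_{-1}=0$, Proposition 4.1 gives $\omega(a_t)\le\Lambda(\omega(a_t))\le2\tau\gamma_{t-1}$. This proves the displayed inequality. Since $\Lambda'\le2$ on $[0,1]$, we get $\Lambda(\omega(\mu_t))\le2\tau\gamma_{t-1}+2\varepsilon_t=2\gamma_t$. ∎

### Proof of Theorem 5.1

Let $r=1/(4S_n)$. If $S_n=0$, the argument works for arbitrarily large $r$. Since $L(y_t)\le S_n$, for $|z|\le r$ and $t<n$ we have

$$\operatorname{osc}\operatorname{Im}\ell_t(\cdot,z)\le e^{rL(y_t)}-1\le\varepsilon_t:=2rL(y_t).$$

Both $\gamma_t^2$ and $\sum_{t<n}\varepsilon_t\gamma_t$ are bounded by

$$\sum_{s,t<n}\tau^{|s-t|}\varepsilon_s\varepsilon_t\le\tfrac14 .$$

Thus Lemma 6.2 applies, and $\omega(a_n)\le1$.

In passing from $a_t$ to $\mu_t$, the angle between two entries changes by at most $\varepsilon_t$ and stays in $[-2\gamma_t,2\gamma_t]$. On this interval $|(\log\cos)'|\le4\gamma_t$. By (6) and Proposition 4.1,

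$$\|g_{t+1}\|_{a_{t+1}}\le\tau\|g_t\|_{\mu_t}\le\tau e^{4\varepsilon_t\gamma_t}\|g_t\|_{a_t}.$$

Hence $\operatorname{osc}g_n\le3\tau^n\operatorname{osc}g_0$, and Lemma 6.1 gives the first bound.

For the second, take $r=1/(4S_{n+1})$, so that also $\omega(\mu_n)\le1$. For real $z$,

$$\log\big(b(y_n)^Tp_n(q')\big)-\log\big(b(y_n)^Tp_n(q)\big)=\int_0^1\big(\langle g_n\rangle_{\mu_n}-\langle g_n\rangle_{a_n}\big)\,du .$$

The integrand is holomorphic for $|z|\le r$ and has modulus at most $2\operatorname{osc}g_n$. Cauchy's estimate finishes the proof. ∎

### Proof of Theorem 5.2

Let $q_u=\Pi(qe^{ug_0})$, where $g_0$ is real and $\operatorname{osc}g_0=1$. Then $d(q,q_u)=|u|$, so

$$\Delta_{n,k}\ge\big\|\partial_\theta^k\partial_u\,p_n(q_u)\big\|_1\quad\text{at }u=\theta=0. \tag{7}$$

Let $K(\kappa)$ be the transition matrix on $\{\pm1\}$ with entries $(1+\kappa xx')/2$.

*Lemma 6.3:* Run the Baum equation on $\{\pm1\}$ with likelihoods $e^{h_tx/2}$ and matrices $K(\kappa_t)$, starting from a distribution proportional to $e^{ux/2}$. Let $m_n$ be the mean of $p_n$. Then at $u=0$,

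$$\partial_um_n=\frac{1}{2Z^2}\prod_{t<n}\kappa_t,\qquad Z=E\cosh\Big(\frac12\sum_{t<n}h_tX_t\Big)\ge1+\frac18E\Big(\sum_{t<n}h_tX_t\Big)^2 .$$

Here $(X_t)$ is the chain with these transition matrices and uniform initial law.

*Proof:* With $c_t=\cosh(h_t/2)$ and $s_t=\sinh(h_t/2)$,

$$m_{t+1}=\kappa_t\frac{c_tm_t+s_t}{c_t+s_tm_t},\qquad \frac{\partial m_{t+1}}{\partial m_t}=\frac{\kappa_t}{(c_t+s_tm_t)^2}.$$

Also $m_0=\tanh(u/2)$. The product of the normalizing constants $c_t+s_tm_t$ is $E\exp(\frac12\sum h_tX_t)$. This equals $Z$ by symmetry. ∎

*Lemma 6.4:* Let $F$ be a smooth real function with $F(0)=1$ and $|F(h)|\le(1+h^2S^2/8)^{-2}$, where $S>0$. Then $|F^{(k)}(h)|\ge c_kS^k$ for some $h$, with $c_k>0$ depending only on $k$.

*Proof:* Let $\delta=2^{k+2}/S$. Then $|F(j\delta)|\le2^{-k-1}$ for $j\ge1$, so the $k$-th forward difference of $F$ at $0$ with step $\delta$ has modulus at least $1/2$. This difference equals $\delta^kF^{(k)}(h)$ for some $h$. ∎

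*Proof of the theorem:* We may assume $S_n>0$. Take $Q=K(\tau)$ and $\ell_t(x,\theta)=(h+\theta)L_tx/2$, so that $L(y_t)=L_t$. Since $EX_sX_t=\tau^{|s-t|}$, Lemma 6.3 gives

$$\partial_um_n=\tfrac12\tau^nF(h+\theta),$$

where $F$ satisfies the assumptions of Lemma 6.4 with $S=S_n$. Choose $h$ by that lemma and apply (7). ∎

### Proof of Theorem 5.3

Regard $\kappa(e,e')$ as the weight of an arc from the pair $e$ to the pair $e'$. Let $R(Q)$ be the largest geometric mean of the weights along a simple cycle, loops included. The use of $2\times2$ submatrices is classical in the theory of Birkhoff's coefficient, see [8]. Cycle means and the weights $w$ below are standard tools of max-algebra, see [3].

*Lemma 6.5:* If $Q>0$ has rank at least two, then $R(Q)>0$.

*Proof:* Consider the bilinear form $\beta(v,v')=\sum v_xv'_j\log Q_{xj}$ on vectors with zero sum. With $v_e=\delta_x-\delta_{x'}$ for $e=\{x,x'\}$, we have

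$$\kappa(e,e')=\tanh\big(|\beta(v_e,v_{e'})|/4\big).$$

If all loops have weight zero, then $\beta(v_e,v_e)=0$ for every $e$. Polarization in the basis $\delta_x-\delta_N$ shows that $\beta$ is antisymmetric, so $\kappa$ is symmetric. By the rank assumption some arc has positive weight, and it lies on a positive cycle of length two. ∎

Write $R_0=R(Q(0))$, and call a cycle *critical* if it attains $R_0$. For $\theta$ near $0$,

$$\log R(Q(\theta))=\max_{\Gamma\text{ critical}}r_\Gamma(\theta), \tag{8}$$

where $r_\Gamma$ is the mean of $\log\kappa$ along $\Gamma$. Each $r_\Gamma$ is as smooth as $Q$, since its weights do not vanish.

Call the family *flat* if $r_\Gamma'(0)=0$ for every critical cycle. The one-sided derivatives of (8) at $0$ are the largest and the smallest $r'_\Gamma(0)$. Thus flatness means exactly that $R(Q(\theta))$ has derivative zero at $0$.

*Upper bounds.* Passing to Taylor polynomials does not change the numbers $r'_\Gamma(0)$, and it makes each $r_\Gamma$ analytic. For small real $\theta$ we therefore have

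$$R(Q(\theta))\le R_0e^{C|\theta|},\qquad\text{and}\qquad R(Q(\theta))\le R_0e^{C\theta^2}\ \text{ in the flat case}. \tag{9}$$

Let $z=\theta+i\sigma$ with $|z|\le r_0$, where $r_0$ is small. All constants below, including $r_0$, depend only on $k$ and $Q(\cdot)$.

Since $L(y_t)\le1$, we have $\operatorname{osc}\operatorname{Im}\ell_t(\cdot,z)=O(|\sigma|)$. The difference $\log Q_{xj}(z)-\log Q_{xj}(\theta)$ has imaginary part $O(|\sigma|)$ and real part $O(\sigma^2)$. If $\omega(\mu_t)\le1$, it follows that

$$Q(z)^T\mu_t=\big(Q(\theta)^T\mu_t\big)\big(1+O(|\sigma|)\big)$$

entrywise. We may therefore apply Lemma 6.2 inductively to the real matrix $Q(\theta)$, with $\varepsilon_t=O(|\sigma|)$. Its Birkhoff coefficient is bounded away from $1$. Hence $\omega(a_t)$ and $\omega(\mu_t)$ are $O(|\sigma|)$, uniformly in $t$.

Let $R=R(Q(\theta))\ge R_0/2$, and compute $\kappa$ from $Q(\theta)$. Let $w(e')$ be the supremum of the products of $\kappa/R$ along finite paths ending at $e'$, including the path of length zero. Removing a cycle does not decrease such a product. Consequently

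$$1\le w\le R^{-N^2},\qquad \kappa(e,e')w(e)\le R\,w(e').$$

Put $|g|_w=\max_{x\ne x'}|g_x-g_{x'}|/w(\{x,x'\})$. Fix $e'=\{j,j'\}$ and suppose that $|g_t|_w>0$. Apply Proposition 4.2 to (6), with

$$P=|\mu_t|\,Q_{\cdot j'}(\theta),\qquad f=\frac{Q_{\cdot j}(\theta)}{Q_{\cdot j'}(\theta)},\qquad g=\frac{g_t}{R\,w(e')\,|g_t|_w}.$$

After removing a common phase from $\mu_t$, its assumptions hold with $G=R^{-N^2-1}$ and $\varepsilon=O(|\sigma|)$. We obtain

$$|g_{t+1}|_w\le R\,(1+C\sigma^2)\,|g_t|_w ,$$

which is also true when $|g_t|_w=0$. Therefore

$$\operatorname{osc}g_n\le C\,R(Q(\theta))^n\,e^{Cn\sigma^2}\operatorname{osc}g_0 . \tag{10}$$

Taking $z=0$ gives $M_{n,0}\le CR_0^n$. Now combine (9), (10) and Lemma 6.1. The radius $r_0/n$ gives $M_{n,k}\le Cn^kR_0^n$. In the flat case the radius $r_0/\sqrt n$ gives $M_{n,k}\le Cn^{k/2}R_0^n$.

*Lower bounds.* We return to the original stochastic matrices and begin with two reductions.

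First, we may multiply the likelihoods of some, but not all, states by zero at each time. Positive factors independent of $\theta$ do not change $L$. Since $Q>0$ and $q>0$, the right side of (7) is continuous as these factors tend to zero.

Second, suppose that an array $\ell_t$ has $L(y_t)\le L_*$, where $L_*\ge1$. Replace it by

$$\ell_t(\cdot,0)+c\,\big(\ell_t(\cdot,\theta)-\ell_t(\cdot,0)\big).$$

The vector $\partial_\theta^k\partial_up_n$ in (7) becomes a polynomial in $c$ of degree at most $k$. Its norm is at most $M_{n,k}$ for $|c|\le L_*^{-k}$. Hence all its coefficients, and its value at $c=1$, are bounded by $C(k,L_*)M_{n,k}$. If $\ell_t$ is affine in $\theta$, the coefficient of $c^k$ is the same derivative computed with $Q$ frozen at $Q(0)$.

Now repeat a critical cycle $\Gamma$ periodically to obtain pairs $e_0,e_1,\dots$. Label the states of each pair by $\pm1$, successively, so that the blocks $Q(0)[e_t,e_{t+1}]$ have positive determinants. Positive $2\times2$ matrices with the same cross ratio differ by diagonal scalings. Thus, for small $\theta$,

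$$Q(\theta)[e_t,e_{t+1}]=D_t\,K(\kappa_t)\,\tilde D_t,\qquad \kappa_t=\kappa(e_t,e_{t+1}).$$

The positive diagonal matrices $D_t,\tilde D_t$ can be chosen from a finite set of $C^k$ functions of $\theta$.

Let $n\ge2$, and let the likelihood at time $t$ vanish outside $e_t$. On $e_t$ choose it as follows, with $\tilde D_{-1}$ the identity:

- for $t\le n-2$, the diagonal of $(\tilde D_{t-1}D_t)^{-1}$ multiplied by $e^{hx/2}$;
- for $t=n-1$, the diagonal of $\tilde D_{n-2}^{-1}$.

Take $q$ uniform, and let $g_0$ be $\pm1/2$ on $e_0$ and zero elsewhere. The diagonal scalings cancel, and Lemma 6.3 gives, at $u=0$,

$$\partial_up_n=\frac{V_n(\theta)}{4Z^2}\prod_{t\le n-2}\kappa_t(\theta). \tag{11}$$

Here $V_n$ is the difference of the two rows of $Q(\theta)$ indexed by $e_{n-1}$. It belongs to a finite set of functions, and $V_n(0)\ne0$ because $\kappa(e_{n-1},e_n)>0$. At $\theta=0$ the product in (11) is of order $R_0^n$. We have $Z=1$ for $h=0$. In general $Z\ge1+(n-1)h^2/8$, since the correlations of $(X_t)$ are non-negative.

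Taking $h=\theta=0$ gives $M_{n,0}\ge cR_0^n$. Thus $M_{n,0}\asymp R_0^n$. The same argument applies to each nearby matrix, so $\rho(\theta)=R(Q(\theta))$, and flatness is equivalent to $\rho'(0)=0$.

Next freeze $Q$, $D_t$ and $\tilde D_t$ at $\theta=0$, and let the parameter enter by replacing $h$ with $h+\theta$. By Lemma 6.4, for a suitable $h$ the $k$-th derivative of (11) has norm at least $cn^{k/2}R_0^n$. The second reduction, applied to the coefficient of $c^k$, gives

$$M_{n,k}\ge c\,n^{k/2}R_0^n .$$

Finally, suppose that the family is not flat. Choose $\Gamma$ with $r'_\Gamma(0)\ne0$, take $h=0$, and keep the dependence on $\theta$ in (11). The sensitivities $L(y_t)$ are bounded independently of $n$. At $\theta=0$, the logarithm of the product in (11) has first derivative $nr'_\Gamma(0)+O(1)$, and its derivatives up to order $k$ are $O(n)$. Therefore

$$\partial_\theta^k\partial_up_n=\frac14\prod_{t\le n-2}\kappa_t(0)\,\Big[\big(nr_\Gamma'(0)\big)^kV_n(0)+O(n^{k-1})\Big].$$

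The second reduction, applied to the value at $c=1$, gives $M_{n,k}\ge c\,n^kR_0^n$ for large $n$. ∎

### Proof of Corollary 5.1

If $\rho(0)<\varrho$, then $M_{n,k}=O(n^k\rho(0)^n)=O(\varrho^n)$. If $\rho(0)=\varrho$, then by (8) every critical $r_\Gamma$ has a local maximum at $0$. The family is then flat, and Theorem 5.3 applies. ∎

## VII. CONCLUSION

For positive finite-state HMMs with bounded read-out sensitivities, each differentiation with respect to a read-out parameter costs a factor $\sqrt n$ in the worst-case forgetting estimate. For transition parameters, with the worst case taken over read-outs, the cost rises to $n$ exactly when the forgetting rate changes to first order. These statements are deterministic. A particular model, or a typical observation sequence, may forget at a faster rate, and Example 3.1 shows that the square-root law need not hold at that rate.
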